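# A POLYNOMIAL BOUND FOR THE OVERCOUNTING NUMBERS OF COHEN–MACAULAY LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights in a Bethe–Kikuchi free energy, called *overcounting numbers* by McEliece and Yildirim, can be exponentially large in the number of regions. For the cluster variation method they are values of the Möbius function of a lattice, and it is an old question whether such values are polynomially bounded. We prove that in *every* lattice with $N$ elements, the homology of the proper part in its top degree has dimension at most $N^{16}$, and the homology $k$ degrees lower has dimension at most $N^{18k+16}$. It follows that $|\mu|\le N^{16}$ in every Cohen–Macaulay lattice, whatever its length. We do not obtain a polynomial bound on $\mu$ for arbitrary lattices. The main tool is an inequality that controls the joint entropy of a suitable random chain by the entropies of its individual members.

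**1. Introduction.** McEliece and Yildirim [7], building on the work of Yedidia, Freeman, and Weiss [12], formulated belief propagation on a partially ordered set $P$ of regions. Their estimate of the free energy is a weighted sum of local free energies,

$$F_P=\sum_{\rho\in P}\phi(\rho)F_\rho, \tag{1.1}$$

and they observed that the weights $\phi(\rho)$ are, up to sign, values of a Möbius function. One of their closing questions is how to choose a good poset. Any answer must take account of the weights, since an error in $F_\rho$ is multiplied by $\phi(\rho)$. On a general poset this amplification can be exponential in the number of regions. Does closure under intersection, the defining feature of the cluster variation method, make it polynomial?

This is equivalent to an old extremal problem, recorded in Stanley's book [10, Chapter 3, exercises]: how large can the Möbius function of an $N$-element lattice be? Ziegler [13] solved the problem for posets and studied it for lattices; see also Kozlov [6]. Subspace lattices reach $N^{2-\epsilon}$. Meshulam [8] showed that nonzero homology in degree $r-2$ requires $2^r$ elements, which yields an upper bound of the form $N^{O(\log N)}$. Goaoc et al. [5] study the related problem of finding small inclusion–exclusion formulas. We know of no published polynomial upper bound for Cohen–Macaulay lattices.

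We prove such a bound here. The class includes all semimodular lattices (hence all geometric and modular ones), all supersolvable lattices, and more generally all graded shellable lattices [1]. The hypothesis is used only to identify $|\mu|$ with a top Betti number; our bounds on Betti numbers hold in every finite lattice. They deteriorate as the degree moves away from the top, so the problem for arbitrary lattices is not settled.

The paper is organized as follows. Section 2 translates the question into homology. Section 3 introduces flags and the local moves between them. Section 4 proves two entropy inequalities for random flags. In Section 5 we combine them to show that a top-dimensional cycle in a lattice of length $r$ involves at most $(5r)^rN^8$ flags. The factor $r^r$ cannot be dropped from this count, but Section 6 shows that it is accounted for by groups of flags whose coefficients must agree up to sign. Section 7 contains the main theorems, and Section 8 lists what remains open.

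(The extension from the top degree to lower degrees uses some homological algebra, and is proved in Appendix A.)

**2. Overcounting numbers, lattices, and homology.** *Here we fix notation, express the overcounting numbers in terms of Betti numbers, and give two examples.*

Given finitely many clusters of variables, the *cluster variation poset* $P$ consists of all intersections of one or more clusters, ordered by inclusion. The empty set is included if it occurs. The overcounting numbers are determined by

$$\sum_{\rho\ge\sigma}\phi(\rho)=1\qquad\text{for all }\sigma\in P.$$

Adjoining a greatest element $\hat1$ makes $P$ a lattice, and its Möbius function satisfies

$$\phi(\rho)=-\mu(\rho,\hat1). \tag{2.1}$$

Conversely, let $L$ be a finite lattice. By Rota's crosscut theorem [9], $\mu(\hat0,\hat1)$ is either zero or unchanged when we retain only $\hat1$ and the meets of coatoms. These meets form a cluster variation poset, with one cluster $[\hat0,w]$ for each coatom $w$. So the two extremal problems are the same.

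From now on $L$ is a lattice with $N\ge2$ elements, and $\mathbb K$ is any field. For $u\le v$, let $\ell(u,v)$ be the greatest number of steps in a chain from $u$ to $v$. The *length* of $L$ is $\ell(\hat0,\hat1)$. For $u<v$, put

$$\beta_r(u,v)=\dim_{\mathbb K}\widetilde H_{r-2}\big((u,v);\mathbb K\big),$$

where the open interval $(u,v)$ stands for the simplicial complex of its chains. Thus $r$ counts the steps in a chain from $u$ to $v$, and $\beta_r(u,v)=0$ for $r>\ell(u,v)$. We also set $\beta_0(u,u)=1$ and $\beta_r(u,u)=0$ for $r\ne0$. By Hall's theorem [10, Chapter 3],

$$\mu(u,v)=\sum_r(-1)^r\beta_r(u,v). \tag{2.2}$$

DEFINITION. *The lattice $L$ is* Cohen–Macaulay *over $\mathbb K$ if $\beta_r(u,v)=0$ whenever $r<\ell(u,v)$.*

**Example 1.** Stack $t$ antichains of three elements, each entirely above the next, and add a least element. This poset has $3t+1$ elements, and its least element has overcounting number $(-2)^t$. After $\hat1$ is adjoined, every interval has homology only in its top degree. So the Cohen–Macaulay condition without the lattice property allows exponential growth. ∎

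**Example 2.** Let the variables be the vectors of $\mathbb F_q^r$, and let the clusters be the linear hyperplanes. The resulting lattice of subspaces is Cohen–Macaulay, with

$$N\le4(r+1)q^{r^2/4},\qquad|\mu(\hat0,\hat1)|=q^{r(r-1)/2}.$$

This well-known example rules out any exponent less than 2. ∎

**3. Flags and flips.** *We now study longest chains, and what happens when their members are changed one at a time.*

A *flag of length $r$* is a chain $x_0<x_1<\dots<x_r$ with $\ell(x_0,x_r)=r$. Each step of a flag is a covering relation, and each consecutive portion of a flag is a flag. A *flip at position $i$*, where $0<i<r$, replaces $x_i$ by a different element $x_i'$ strictly between $x_{i-1}$ and $x_{i+1}$. The result is again a flag, and

$$x_i\wedge x_i'=x_{i-1},\qquad x_i\vee x_i'=x_{i+1}. \tag{3.1}$$

Repeated flips produce complements. The next lemma is a constructive relative of the complementation theorems of Crapo [4] and Björner and Walker [2]. Its sequence of flips is the usual reduced word for exchanging two adjacent blocks of a permutation.

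LEMMA 1. *Let $x$ be a flag, let $i\le k\le j$, and put $A=k-i$ and $B=j-k$. For $b=0,\dots,B-1$ in turn, suppose flips are made at the positions*

$$i+a+b+1,\qquad a=A-1,A-2,\dots,0.$$

*Let $w$ be the element in position $i+B$ of the final flag. Then*

$$w\wedge x_k=x_i,\qquad w\vee x_k=x_j,$$

*and $x$ and $w$ together determine the outcome of every flip.*

*Proof.* Put $z(a,0)=x_{i+a}$ and $z(A,b)=x_{k+b}$. The flip indexed by $(a,b)$ replaces $z(a+1,b)$, whose neighbors at that moment are $z(a,b)$ and $z(a+1,b+1)$. Call the new element $z(a,b+1)$. This defines an array that is increasing in both coordinates, with $w=z(0,B)$.

We claim that for $a\le a'$ and $b\le b'$,

$$z(a,b')\wedge z(a',b)=z(a,b),\qquad z(a,b')\vee z(a',b)=z(a',b'). \tag{3.2}$$

This is trivial for a degenerate rectangle, and for a unit square it is (3.1). Suppose $a\le a''\le a'$ and the claim holds for the two rectangles separated at $a''$. Then

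$$z(a,b')\wedge z(a',b)=z(a,b')\wedge z(a'',b')\wedge z(a',b)=z(a,b')\wedge z(a'',b)=z(a,b).$$

The same argument applies in the other coordinate, and to joins. This proves (3.2).

The full rectangle gives the two stated identities. Moreover $z(0,b)=w\wedge x_{k+b}$ and $z(a,b)=z(0,b)\vee x_{i+a}$, so the whole array is determined. ∎

A nonempty set $\mathcal C$ of flags with common endpoints is *closed* if each of its members can be flipped, at every interior position, to another member. We will need a probabilistic version of this condition. All our random variables take finitely many values.

DEFINITION. *A random flag $X=(X_0,\dots,X_r)$ is* mobile given *a random variable $\Theta$ if, for each $0<i<r$, the conditional distribution of $X_i$ given $\Theta$ and all the other $X_j$ assigns probability at most $1/2$ to every element. If $\Theta$ is constant, we simply call $X$* mobile.

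A uniformly chosen member of a closed family is mobile. We will use two further facts repeatedly.

First, *mobility is inherited*. Suppose $X$ is mobile given $\Theta$, and $\Theta'$ is a function of $\Theta$ and of the $X_m$ with $m\le i$ or $m\ge j$. Then $(X_i,\dots,X_j)$ is mobile given $\Theta'$, because each new conditional probability is an average of old ones.

Second, *a mobile flag can be flipped at any interior position without changing the joint distribution of $(X,\Theta)$*. Represent the conditional distribution of $X_i$ by arcs partitioning a circle of circumference 1. Choose a uniform point in the arc belonging to $X_i$, and move to the antipodal point. This preserves the distribution. Since no arc is longer than $1/2$, it changes $X_i$ with probability one.

LEMMA 2. *Let $Y$ be a mobile flag of length $t\ge1$ with fixed endpoints $u$ and $v$. For every $z\in[u,v]$,*

$$\Pr(Y_1\le z)\ \le\ \frac{\ell(u,z)}{t}\ \le\ \Pr(Y_{t-1}\not\ge z). \tag{3.3}$$

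*Proof.* For $1\le i\le t$, let $G_i$ be the event that $z\wedge Y_{i-1}<z\wedge Y_i$. Suppose that $i<t$, that $G_i$ occurs, and that we flip $Y_i$ to $Y_i'$. Then $G_{i+1}$ occurs for the new flag. Otherwise we would have $z\wedge Y_i\le z\wedge Y_{i+1}=z\wedge Y_i'$, and (3.1) would give $z\wedge Y_i\le Y_{i-1}$, contrary to $G_i$.

Since the flip preserves the distribution, $\Pr(G_1)\le\dots\le\Pr(G_t)$. At most $\ell(u,z)$ of these events can occur together, so $\Pr(G_1)\le\ell(u,z)/t$. But $Y_1$ covers $u$, so $G_1$ is the event $Y_1\le z$. This is the first inequality.

Applied to the dual lattice, it says that $\Pr(Y_{t-1}\ge z)\le\ell(z,v)/t$. The second inequality follows because $\ell(u,z)+\ell(z,v)\le t$. ∎

The following consequence corresponds to the top-degree case of Meshulam's theorem [8].

LEMMA 3. *If $L$ contains a closed family of flags of length $r$, then $N\ge2^r$.*

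*Proof.* Let $X$ be uniform on the family, and let $z$ be a possible value of $X_k$. If $i<k$ and $X_i\le z$, then $\ell(X_i,z)\le k-i$. In that case Lemma 2 gives

$$\Pr(X_{i+1}\le z\mid X_0,\dots,X_i)\le\frac{k-i}{r-i}.$$

Multiplying, we get $\Pr(X_k=z)\le1/\binom rk$. So at least $\binom rk$ elements occur in position $k$. No element occurs in two different positions, since that would produce a chain with more than $r$ steps. Now sum over $k$. ∎

**4. Two entropy inequalities.** *The first inequality says that the two sides of a mobile flag share one entropy budget. The second limits the uncertainty in either half once the other half is known.*

We use natural logarithms and the standard properties of entropy and mutual information [3]. We abbreviate $(X_j,\dots,X_r)$ to $X_{\ge j}$, and use $X_{\le j}$, $X_{<j}$, and $X_{>j}$ similarly. Throughout this section $X$ has length $r$ and is mobile given $\Theta$, its endpoints are determined by $\Theta$, and

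$$H(X_i\mid\Theta)\le h\qquad\text{for all }i. \tag{4.1}$$

LEMMA 4. *If $i\le k\le j$, then $H(X_i,X_j\mid X_k,\Theta)\le h$.*

*Proof.* Carry out the flips of Lemma 1, preserving the joint distribution with $\Theta$ at each step. The resulting element $W$ has $H(W\mid\Theta)\le h$, and $X_i=W\wedge X_k$ and $X_j=W\vee X_k$. ∎

For the second inequality, we describe $X_i$ as the meet of $X_{i+1}$ with an element chosen from much higher up. Put

$$\lambda_r=\ln(2r)+2/e.$$

LEMMA 5. *If $i+2\le j\le r$, then*

$$H(X_i\mid X_{i+1},X_{\ge j},\Theta)\le2\,I(X_i;X_{j-1}\mid X_{\ge j},\Theta)+\lambda_r. \tag{4.2}$$

*Proof.* It suffices to prove (4.2) for each value of $(X_{\ge j},\Theta)$, so we fix one and omit it from the notation. Let $t=j-i$, $Y=X_{i+1}$, and $W=X_{j-1}$. Let $\pi$ be the distribution of $W$, and define

$$Q(x\mid y)=\pi\{w:y\wedge w=x\}.$$

For each $y$ this is a probability distribution in $x$. Hence

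$$H(X_i\mid Y)\le\mathbf E\,\ln\frac1{Q(X_i\mid Y)}. \tag{4.3}$$

Now fix a possible value $x$ of $X_i$. Write $\Pr_x$ and $\mathbf E_x$ for conditioning on it, and $\pi_x$ for the conditional distribution of $W$. Under this conditioning, $(X_i,\dots,X_j)$ is mobile with fixed endpoints. On the support of $\pi_x$, put

$$g(w)=\ln\frac{\pi_x(w)}{\pi(w)}.$$

For each value $y$ of $Y$ that is possible given $x$, let $\theta(y)$ be the least $\theta\ge0$ such that

$$\Pr{}_x\big(W\not\ge y\text{ and }g(W)\le\theta\big)\ge\frac1{2t}.$$

This number exists, because Lemma 2 gives $\Pr_x(W\not\ge y)\ge1/t$.

Every $w$ in the support of $\pi_x$ satisfies $w\ge x$. Since $y$ covers $x$, the condition $w\not\ge y$ then forces $y\wedge w=x$. Consequently

$$Q(x\mid y)\ge\frac{e^{-\theta(y)}}{2t}. \tag{4.4}$$

We claim that for every $\theta\ge0$,

$$\Pr{}_x\big(\theta(Y)>\theta\big)\le2\Pr{}_x\big(g(W)>\theta\big). \tag{4.5}$$

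Let $S=\{y:\theta(y)>\theta\}$, which we may assume is nonempty. Let $z$ be its join, and let $s=\ell(x,z)$. Starting from $x$ and adjoining members of $S$ only when they increase the join, we can write $z$ as the join of at most $s$ members of $S$. If $W\not\ge z$, then $W\not\ge y$ for one of these members. By Lemma 2 and the definition of $S$,

$$\frac st\le\Pr{}_x(W\not\ge z)\le\Pr{}_x\big(g(W)>\theta\big)+\frac s{2t}.$$

Thus $s/t\le2\Pr_x(g(W)>\theta)$. The other half of Lemma 2 gives

$$\Pr{}_x(Y\in S)\le\Pr{}_x(Y\le z)\le s/t,$$

and (4.5) follows.

Integrating (4.5) over $\theta$ gives $\mathbf E_x\theta(Y)\le2\,\mathbf E_x\max(g(W),0)$. The mean of $g(W)$ is the relative entropy $D(\pi_x\|\pi)$. The mean of its negative part is at most $1/e$, since $u\ln(1/u)\le1/e$ for $0<u\le1$. Therefore

$$\mathbf E_x\theta(Y)\le2D(\pi_x\|\pi)+2/e.$$

Average over $x$ and apply (4.3) and (4.4). The average of $D(\pi_x\|\pi)$ is $I(X_i;W)$, and $t\le r$, so we obtain (4.2). ∎

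LEMMA 6. *Let $r\ge2$ and $k=\lfloor r/2\rfloor$. Then*

$$H(X_{<k}\mid X_{\ge k},\Theta)\le2h+k\lambda_r, \tag{4.6}$$

$$H(X_{>k}\mid X_{\le k},\Theta)\le2h+(r-k)\lambda_r. \tag{4.7}$$

*Proof.* Fix $1\le i<k$. By the chain rule,

$$\sum_{j=k+1}^rI(X_i;X_{j-1}\mid X_{\ge j},\Theta)\le H(X_i\mid\Theta)\le h.$$

Apply Lemma 5 with the $j$ that gives the smallest term. Since further conditioning cannot increase entropy,

$$H(X_i\mid X_{>i},\Theta)\le\frac{2h}{r-k}+\lambda_r.$$

Summing over $i$ and using $k-1\le r-k$ gives (4.6). The same argument in the dual lattice, using $r-k-1\le k$, gives (4.7). ∎

**5. Counting the flags in a closed family.** *We combine the two inequalities in a recursion that halves the entropy budget at each stage.*

THEOREM 1. *Let $X$ be a flag of length $r\ge1$ that is mobile given $\Theta$, with endpoints determined by $\Theta$. If $H(X_i\mid\Theta)\le h$ for all $i$, then*

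$$H(X\mid\Theta)\le8h+r\lambda_r. \tag{5.1}$$

*In particular, a closed family of flags of length $r$ in an $N$-element lattice has at most $(5r)^rN^8$ members.*

*Proof.* We use induction on $r$. For $r=1$ the left side of (5.1) is zero. Let $r\ge2$ and $k=\lfloor r/2\rfloor$, and note that $\lambda_r$ increases with $r$.

Suppose first that $H(X_i\mid X_k,\Theta)\le h/2$ for every $i<k$. The flag $X_{\le k}$ is mobile given $(X_k,\Theta)$, so the induction hypothesis applies to it with $h/2$ in place of $h$. Together with (4.7), this gives

$$\begin{aligned}H(X\mid\Theta)&=H(X_k\mid\Theta)+H(X_{<k}\mid X_k,\Theta)+H(X_{>k}\mid X_{\le k},\Theta)\\&\le h+(4h+k\lambda_r)+\big(2h+(r-k)\lambda_r\big),\end{aligned}$$

which implies (5.1).

Otherwise $H(X_i\mid X_k,\Theta)>h/2$ for some $i<k$. Lemma 4 then shows that

$$H(X_j\mid X_i,X_k,\Theta)\le h/2\qquad\text{for every }j\ge k.$$

The flag $X_{\ge k}$ is mobile given $(X_i,X_k,\Theta)$, so the induction hypothesis applies to this half instead. Together with (4.6), it gives

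$$\begin{aligned}H(X\mid\Theta)&\le H(X_i,X_k\mid\Theta)+H(X_{>k}\mid X_i,X_k,\Theta)+H(X_{<k}\mid X_{\ge k},\Theta)\\&\le2h+\big(4h+(r-k)\lambda_r\big)+(2h+k\lambda_r).\end{aligned}$$

This is (5.1).

For the last assertion, take $X$ uniform on the family and $h=\ln N$, and use $2e^{2/e}<5$. ∎

For example, the maximal chains in the face lattice of a convex $d$-polytope form a closed family, with $r=d+1$. So a $d$-polytope with $N$ faces, counting the two improper ones, has at most $(5d+5)^{d+1}N^8$ complete flags. The simplex has $N=2^r$ and $r!$ complete flags, so no bound that is polynomial in $N$ alone is possible here.

**6. Sheets.** *In the simplex every flip is forced, and all the flags together contribute only one dimension to homology. We show that a similar saving occurs in every closed family.*

Let $\mathcal C$ be a closed family of flags of length $r\ge2$, and let $X$ be uniform on $\mathcal C$. A member of $\mathcal C$ is *thin at $i$* if it has exactly one flip at position $i$ that stays in $\mathcal C$. We call this flip *forced*. It is an involution on the members that are thin at $i$.

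A *sheet* is a connected component of $\mathcal C$ under forced flips. Let $\Gamma$ be the sheet containing $X$, and let $\delta_i$ be the probability that $X$ is not thin at $i$.

LEMMA 7. *We have*

$$\sum_{i=1}^{r-1}\min(i,r-i)\,\delta_i\le\log_2N. \tag{6.1}$$

*Proof.* Apply Lemma 1 to the whole flag, with $k=\lfloor r/2\rfloor$. Choose each flip uniformly from those that stay in $\mathcal C$. These transition probabilities are symmetric, so the current flag is always uniform on $\mathcal C$.

A flip at position $i$ has at least two possible outcomes with probability $\delta_i$. Its entropy, conditional on the past, is therefore at least $\delta_i\ln2$. Position $i$ is flipped exactly $\min(i,r-i)$ times. Given $X$, the outcomes of all the flips are determined by a single element of $L$, so their total conditional entropy is at most $\ln N$. ∎

LEMMA 8. *Some sheet contains at least $N^{-15}|\mathcal C|$ flags.*

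*Proof.* We first bound $H(X\mid\Gamma)$ from below. Let $k=\lfloor r/2\rfloor$, and fix $2\le j\le k$. For $x\in\mathcal C$, let $R_j(x)$ be the largest $d\le j-1$ for which successive flips at positions $j-1,\dots,j-d$ are all forced. For $0\le d\le R_j(x)$, let $x^{(d)}$ be the result of the first $d$ of these flips.

Let $G$ be a nonempty set of the following form: all flags in a given sheet with given entries in positions $j,\dots,r$. Let $G_w$ be the subset whose entry in position $j-1$ is $w$. The map

$$(x,d)\longmapsto x^{(d)},\qquad x\in G_w,\quad0\le d\le R_j(x),$$

takes values in $G$, and we claim that it is injective. The entry of $x^{(d)}$ in position $j-1-d$ is unchanged, and so is at most $w$. By Lemma 1, the next entry has join $x_j$ with $w$, and so is not at most $w$. Thus $x^{(d)}$ determines $d$, and reversing the forced flips recovers $x$.

It follows that, whenever $G_w$ is nonempty, $|G|/|G_w|$ is at least the average of $1+R_j$ over $G_w$. By concavity of the logarithm,

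$$H(X_{j-1}\mid X_{\ge j},\Gamma)\ge\mathbf E\,\ln\big(1+R_j(X)\big). \tag{6.2}$$

For $s<j-1$, the map $x\mapsto x^{(s)}$ sends the flags with $R_j(x)=s$ injectively to flags that are not thin at $j-1-s$. Hence

$$\Pr\big(R_j(X)<d\big)\le\sum_{i=j-d}^{j-1}\delta_i\qquad\text{for }1\le d\le j-1.$$

Therefore

$$\begin{aligned}\mathbf E\,\ln\big(1+R_j(X)\big)&\ge\sum_{1\le d\le j/2}\ln\frac{d+1}{d}\,\Pr\big(R_j(X)\ge d\big)\\&\ge\ln\frac j2-\sum_{1\le d\le j/2}\frac1d\sum_{i=j-d}^{j-1}\delta_i.\end{aligned}$$

Now sum over $j$. A given $\delta_i$ occurs only with $d\le i$, because $i\ge j-d\ge d$. For each such $d$, it occurs for at most $d$ values of $j$. Its total coefficient is thus at most $i$, and (6.2) gives

$$H(X_{<k}\mid X_{\ge k},\Gamma)\ge\ln k!-k\ln2-\sum_{i<k}i\,\delta_i. \tag{6.3}$$

The same argument in the dual lattice gives

$$H(X_{>k}\mid X_{\le k},\Gamma)\ge\ln(r-k)!-(r-k)\ln2-\sum_{i>k}(r-i)\,\delta_i. \tag{6.4}$$

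The left sides of (6.3) and (6.4) add up to at most $H(X\mid\Gamma)$. Using Lemma 7 and the bound $k!\,(r-k)!\ge2^{-r}(r/e)^r$, we obtain

$$H(X\mid\Gamma)\ge r\ln r-r(1+2\ln2)-\log_2N. \tag{6.5}$$

Theorem 1 says that $H(X)\le8\ln N+r\ln(2r)+2r/e$. When we subtract (6.5), the terms $r\ln r$ cancel. Since $r\le\log_2N$ by Lemma 3,

$$\begin{aligned}H(\Gamma)=H(X)-H(X\mid\Gamma)&\le8\ln N+r(1+3\ln2+2/e)+\log_2N\\&\le8\ln N+4.82\log_2N\\&<15\ln N.\end{aligned}$$

Some value of $\Gamma$ has probability at least $e^{-H(\Gamma)}$, which proves the lemma. ∎

**7. Proof of the polynomial bound.** *We bound the top Betti number by removing one sheet at a time, and then return to the overcounting numbers.*

Let $r$ be the length of $L$. If $r=1$, then $\beta_1(\hat0,\hat1)=1$, so assume that $r\ge2$.

There are no boundaries in the top degree. Hence $\beta=\beta_r(\hat0,\hat1)$ is the dimension of the space $Z$ of top-dimensional cycles. An element $x$ can occur in a flag from $\hat0$ to $\hat1$ only in position $\ell(\hat0,x)$, so boundary terms arising from different positions cannot cancel. Thus $Z$ consists of the $\mathbb K$-valued functions $\xi$ on these flags such that

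$$\sum_{x_i}\xi(x_0,\dots,x_i,\dots,x_r)=0 \tag{7.1}$$

for every $0<i<r$ and every choice of the other entries.

Let $Z'$ be a nonzero subspace of $Z$, and let $\mathcal C(Z')$ be the union of the supports of its members. A sum (7.1) cannot have exactly one nonzero term, so $\mathcal C(Z')$ is closed. If two of its flags $x$ and $x'$ are related by a forced flip, then (7.1) says that $\xi(x')=-\xi(x)$ for every $\xi\in Z'$. So a member of $Z'$ that vanishes on one flag of a sheet vanishes on the whole sheet.

Choose the sheet supplied by Lemma 8, and let $Z''$ consist of the members of $Z'$ that vanish on it. Then

$$\dim Z''=\dim Z'-1,\qquad|\mathcal C(Z'')|\le(1-N^{-15})\,|\mathcal C(Z')|.$$

If $\beta\ge1$, we can take this step $\beta-1$ times, starting from $Z$, and still have a nonzero subspace. There are at most $2^{N-2}$ flags from $\hat0$ to $\hat1$, so

$$1\le(1-N^{-15})^{\beta-1}\,2^{N-2}.$$

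Hence $\beta\le1+N^{15}(N-2)\ln2\le N^{16}$. We have proved the following.

THEOREM 2. *Let $L$ be any lattice with $N$ elements and length $r$. Over every field,*

$$\beta_r(\hat0,\hat1)\le N^{16}.$$

*In particular, if $L$ is Cohen–Macaulay over some field, then $|\mu(u,v)|\le N^{16}$ for all $u\le v$.*

The second assertion follows by applying the first to $[u,v]$ and using (2.2). The bound extends to lower degrees, at a polynomial cost for each degree.

THEOREM 3. *Let $L$ be any lattice with $N$ elements and length $r$. Over every field, and for every $k\ge0$,*

$$\beta_{r-k}(\hat0,\hat1)\le N^{18k+16}.$$

*Proof.* See Appendix A. ∎

Combining these theorems with (2.1) and (2.2), and summing a geometric series, gives the consequence for belief propagation.

THEOREM 4. *Let $P$ be a cluster variation poset with $M$ regions, including any whose overcounting number is zero. If $P\cup\{\hat1\}$ is Cohen–Macaulay over some field, then*

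$$|\phi(\rho)|\le(M+1)^{16}\qquad\text{for all }\rho\in P.$$

*More generally, suppose that $\rho\in P$, $k\ge0$, and, over some field, $\beta_j(\rho,\hat1)=0$ for all $j<\ell(\rho,\hat1)-k$. Then $|\phi(\rho)|\le2(M+1)^{18k+16}$.*

In the Cohen–Macaulay case, therefore, evaluating (1.1) to accuracy $\epsilon$ requires the local free energies only to accuracy $\epsilon/(M+1)^{17}$. This costs $O(\log M)$ extra bits. For the posets of Example 1, the corresponding number of bits grows linearly with $M$.

**8. Summary and conclusions.** The top Betti number of every finite lattice is polynomially bounded in the number of elements. This gives polynomial bounds for the Möbius function of every Cohen–Macaulay lattice, and for the overcounting numbers of the corresponding cluster variation posets.

The entropy argument needs chains of maximum length. That assumption gives (3.1), the second inequality in (3.3), and the recovery of $X_i$ as a meet in Lemma 5. Cycles of lower degree need not have these properties, and Theorem 3 is polynomial only within a bounded distance of the top degree. The following questions remain.

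• Is $|\mu|$, or even the sum of all the Betti numbers, polynomially bounded in every finite lattice?

• What is the best exponent in Theorem 2? It lies between 2 and 16.

• The fixed-point correspondence in [7] is derived under the assumption that no overcounting number vanishes. Does this assumption alone force a polynomial bound for cluster variation posets?

## APPENDIX

**A. Proof of Theorem 3.** *The top cycles of the lower intervals form a complex of polynomial size. We use it to bound a Betti number of $L$ by Betti numbers of upper intervals, each at least one degree closer to the top.*

An *$L$-module* $M$ assigns a finite-dimensional $\mathbb K$-vector space $M(z)$ to each $z\in L$, together with compatible linear maps $M(y)\to M(z)$ for $y\le z$. The simple module $S_y$ is $\mathbb K$ at $y$ and zero elsewhere. The projective module $P_y$ is $\mathbb K$ at each $z\ge y$, with identity maps, and zero elsewhere. Consider the right exact functor

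$$T(M)=M(\hat1)\Big/\sum_{z<\hat1}\operatorname{im}\big(M(z)\to M(\hat1)\big),$$

and let $T_p$ be its left derived functors. Note that $T(P_y)$ is $\mathbb K$ if $y=\hat1$, and is zero otherwise.

The module $S_y$ has the standard projective resolution

$$C_j=\bigoplus_{y=x_0<x_1<\dots<x_j}P_{x_j},\qquad\partial=\sum_{i=1}^j(-1)^i(\text{omit }x_i). \tag{A.1}$$

Indeed, its value at any $z>y$ is the augmented chain complex of the cone $(y,z]$, which is exact. Applying $T$ retains only the chains that end at $\hat1$. Hence $\dim T_p(S_y)=\beta_p(y,\hat1)$. Since $S_z$ occurs $\dim M(z)$ times in a composition series of $M$, we have

$$\dim T_p(M)\le\sum_z\dim M(z)\,\beta_p(z,\hat1). \tag{A.2}$$

From now on $C$ is the resolution (A.1) of $S_{\hat0}$. For $y\in L$, let $Z_y$ be the space of top cycles on flags from $\hat0$ to $y$, defined by the equations (7.1). In particular, $Z_y=\mathbb K$ when $y$ is $\hat0$ or an atom. Put

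$$D_j=\bigoplus_{\ell(\hat0,y)=j}Z_y\otimes P_y\ \subseteq\ C_j.$$

In the boundary of a member of $Z_y$, only the terms that omit $y$ survive. The surviving terms that end at a given $x$ form a member of $Z_x$. So $D$ is a subcomplex of $C$. By Theorem 2,

$$\sum_j\sum_z\dim H_j(D)(z)\le\sum_z\sum_{y\le z}\dim Z_y\le N^{18}. \tag{A.3}$$

Every element other than $\hat0$ lies above an atom, so $H_0(D)=S_{\hat0}$. For $j\ge1$ we claim that

$$H_j(D)(z)=0\qquad\text{if }\ell(\hat0,z)\le j+1. \tag{A.4}$$

If $\ell(\hat0,z)<j$, then $D_j(z)=0$. If $\ell(\hat0,z)=j$, then $D_j(z)=Z_z$, and the boundary map is injective because it simply removes $z$, up to sign. If $\ell(\hat0,z)=j+1$, take a cycle in $D_j(z)$ and append $z$ to each of its flags. The result belongs to $Z_z$, and its boundary is the given cycle, up to sign. This proves (A.4).

Each $D_j$ is a direct summand of $C_j$, so $C/D$ is a bounded complex of projectives. By the long exact sequence, its homology vanishes in degrees 0 and 1, and $H_{j+1}(C/D)\cong H_j(D)$ for $j\ge1$.

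We now prove Theorem 3 by induction on $k$, for all lattices simultaneously. The case $k=0$ is Theorem 2. Let $k\ge1$ and $s=r-k$. The complex $TD$ is concentrated in degree $r$, so $H_s(TC)$ embeds in $H_s(T(C/D))$. The hyperhomology spectral sequence [11, Section 5.7] reads

$$E^2_{p,q}=T_p\big(H_q(C/D)\big)\ \Longrightarrow\ H_{p+q}\big(T(C/D)\big).$$

Together with (A.2), it gives

$$\beta_s(\hat0,\hat1)\le\sum_{j\ge1}\sum_z\dim H_j(D)(z)\;\beta_{s-j-1}(z,\hat1). \tag{A.5}$$

By (A.4), a nonzero term must have $\ell(\hat0,z)\ge j+2$. For such a term,

$$\ell(z,\hat1)-(s-j-1)\le(r-j-2)-(s-j-1)=k-1.$$

So the induction hypothesis, applied to $[z,\hat1]$, bounds its last factor by $N^{18(k-1)+16}$. (That factor is zero if its degree exceeds $\ell(z,\hat1)$, and is at most 1 if $z=\hat1$.) Substituting this bound and (A.3) into (A.5) gives $\beta_s(\hat0,\hat1)\le N^{18k+16}$. ∎
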